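# Tube size versus scheduling freedom in rollout control of plants with an undamped mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based rollout control lets a scheduler choose any inter-transmission interval up to $H$, and confines the error to a set that is invariant for all these choices. We ask how large this set must be if the actuator holds its input and disturbances act in all directions. Consider a stabilizable single-input plant with one simple eigenvalue pair $e^{\pm\mathrm i\theta}$, with $\theta/\pi$ badly approximable, and all other eigenvalues stable. If the best fraction $f$ of the intervals is admitted, the smallest radius has order $H$ for $f<1/2$, order $H^3$ for $1/2<f<1$, and order $H^3\log H$ for $f=1$. For second-order plants and $f=1$, the best static linear feedback gives order $H^5$, and centered ellipsoidal tubes exist only if $H\theta<\pi$. For a fully actuated oscillator in canonical form and every irrational $\theta/\pi$, we obtain the exact asymptotic radius in terms of the three-gap theorem.

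## I. Introduction

In a Networked Control System, a traffic specification limits how often control updates may be sent. Rollout control uses model predictive control (MPC) to decide when to send them. Wildhagen and Allgöwer [1] extended this method to disturbed plants. Their scheme bounds the inter-transmission intervals by $H$ and tightens the constraints by a $[1,H]$ robust control invariant (RCI) set, called the tube. They remark that a larger $H$ gives the scheduler more freedom but probably enlarges the tube, and they leave this tradeoff unquantified.

The closest subsequent work [2] gives a sufficient linear matrix inequality (LMI) for the existence of such a tube. Invariant sets for a known hold length are studied in [3], [4], including inclusions between the sets for different lengths. Stability tests for uncertain intervals, and the conservatism of quadratic ones, are surveyed in [5]. Feedforward systems can be stabilized under all schedules with bounded intervals [6]. It is classical that periodic sampling can destroy the controllability of an oscillator [7]. Nonlinear feedback is also known to outperform linear feedback in some robust control problems [8], [9]. To our knowledge, none of these works determines how the smallest $[1,H]$ tube grows.

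In this paper, we ask what scheduling freedom costs in tube size, and how much of it can be had at no cost in order. For the double integrator of [1], the tube has order $H^2$ whether or not the schedule is free. An undamped oscillator looks easier, since a disturbance spreads only by order $H$ during one interval. Its tube is nevertheless much larger.

Our main contribution is the following table of exact orders. It applies to stabilizable single-input plants with one simple undamped pair $e^{\pm\mathrm i\theta}$, with $\theta/\pi$ badly approximable, and otherwise stable eigenvalues. The disturbance set has nonempty interior.

| Admitted fraction of the intervals $1,\dots,H$ | Arbitrary feedback | Static linear feedback |
|---|---|---|
| $0<f<1/2$ | $H$ | $H$ |
| $1/2<f<1$ | $H^3$ | $H^3$ |
| $f=1$, as in [1] | $H^3\log H$ | $H^5$ (lower bound for second-order plants) |

All upper bounds are attained by explicit feedback laws. The lower bounds for arbitrary feedback hold for every single-input plant that has such a mode.

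Section II gives the setup, and Section III reduces the problem to a canonical oscillator. Section IV treats $[1,H]$ tubes and Section V restricted schedules. An example and a summary follow in Sections VI and VII. All proofs are in the Appendix.

We write $[a,b]$ for a range of integers when referring to inter-transmission intervals, and $\oplus$ for the Minkowski sum. The notation $X\lesssim Y$ means $X\le CY$ for all sufficiently large $H$, where $C$ depends only on the plant, the disturbance set and $f$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## II. Setup

As in [1], the error between the real and the nominal plant obeys
$$e(k+1)=Ae(k)+Bv(k)+w(k),\qquad w(k)\in\mathbb W,$$
with $e\in\mathbb R^n$ and $v\in\mathbb R^m$. The error feedback $v$ is held between transmissions. We assume throughout that $\mathbb W$ is compact and convex and has the origin in its interior. Put $B_h=\sum_{j=0}^{h-1}A^jB$ and $\mathbb W_h=\bigoplus_{j=0}^{h-1}A^j\mathbb W$.

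**Definition 1.** Let $S\subseteq[1,H]$ be nonempty. A compact set $\Omega\ni0$ is an *$S$-tube* if for every $e\in\Omega$ there is a $v$ such that
$$\{A^he+B_hv\}\oplus\mathbb W_h\subseteq\Omega\qquad\text{for all }h\in S.$$
The tube is *linear* if one can take $v=Ke$ with a fixed $K$. Its *radius* is $\max_{e\in\Omega}|e|$.

Linear $[1,H]$-tubes are the compact sets admitted by [1, Lemma 1]. Let $R(S)$ and $R_{\rm lin}(S)$ be the infimal radii of arbitrary and of linear $S$-tubes. For $0<f\le1$, define
$$R^f(H)=\min\{R(S):S\subseteq[1,H],\ |S|\ge fH\},$$
and define $R^f_{\rm lin}(H)$ likewise.

*Remark 1.* Memory cannot improve on $R(S)$. Suppose a causal controller, unaware of the next interval, keeps the error bounded from $e(0)=0$. Then the closure of the set of errors reachable at transmission instants is an $S$-tube. To pass to the closure, take the inputs orthogonal to $\bigcap_{h\in S}\ker B_h$, so that they are bounded.

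As a baseline, a low-gain scaling argument (cf. [10]) handles integrators.

**Proposition 1.** *Let $(A,B)$ be stabilizable, with every eigenvalue equal to $1$ or in the open unit disc. Let $\nu\ge1$ be the size of the largest Jordan block at $1$. Then*
$$R(\{H\})\asymp R([1,H])\asymp R_{\rm lin}([1,H])\asymp H^\nu .$$

## III. Tubes for an Undamped Mode

From now on, $\lambda=e^{\mathrm i\theta}$ with $0<\theta<\pi$ and $\theta/\pi$ irrational. Rational values are of no interest here: if $\lambda^h=1$, a held input has no effect on the mode over $h$ steps, and no $[1,H]$-tube exists for $H\ge h$.

The *canonical oscillator* is $z(k+1)=\lambda z(k)+(1-\lambda)v(k)+w(k)$, with $z\in\mathbb C$ and $|w(k)|\le1$. Over an interval of length $h$,
$$z^+=v+\lambda^h(z-v)+w,\qquad |w|\le h. \tag{1}$$
Thus the controller picks a center of rotation, and the scheduler picks the angle. We denote the infimal radii by $r^{\mathbb R},r^{\mathbb R}_{\rm lin}$ if $v\in\mathbb R$ (one input), and by $r^{\mathbb C},r^{\mathbb C}_{\rm lin}$ if $v\in\mathbb C$ (two inputs). Every $S$-tube of (1) has radius at least $\max S$.

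**Assumption 1.** The pair $(A,B)$ is stabilizable and $m=1$. The numbers $e^{\pm\mathrm i\theta}$ are simple eigenvalues of $A$, and all others lie in the open unit disc.

**Lemma 1.** *(a) If $\lambda$ is an eigenvalue of $A$, then $R(S)\gtrsim r^{\mathbb C}(S)$. If also $m=1$, then $R(S)\gtrsim r^{\mathbb R}(S)$.*

*(b) Under Assumption 1, an $S$-tube of (1) with real inputs and $|z|,|v|\le\rho$ yields an $S$-tube of the plant with radius $\lesssim\rho$. Linearity is preserved.*

*(c) If moreover $n=2$, tubes transfer in both directions by fixed invertible linear maps, again preserving linearity.*

Next, let $\phi_h\in(-\pi,\pi)$ be congruent to $h\theta$ modulo $2\pi$. Take $H$ so large that both signs occur among $\phi_1,\dots,\phi_H$. Let $\phi_p=\alpha$ and $\phi_q=-\beta$ be the positive and the negative one closest to zero, and put
$$\delta=\alpha+\beta,\qquad G=\frac1{\alpha\beta\delta},\qquad \varepsilon=\min_{1\le h\le2H}|\phi_h| .$$
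These quantities depend on $H$, and $\delta\to0$ as $H\to\infty$. The number $\theta/\pi$ is *badly approximable* if $\inf_h h|\phi_h|>0$, as holds for every quadratic irrational. The following facts are classical and belong to the three-gap theorem [11].

**Lemma 2.** *(a) We have $p+q>H$ and $p\beta+q\alpha=2\pi$. For $h\le H$, we have $h\le p\phi_h/\alpha$ if $\phi_h>0$, and $h\le q|\phi_h|/\beta$ otherwise.*

*(b) The angles $0,\theta,\dots,H\theta$ leave no gap longer than $\delta$ on the circle.*

*(c) If $\theta/\pi$ is badly approximable, then $p,q\asymp H$ and $\alpha,\beta,\varepsilon\asymp1/H$. For almost every $\theta$, these relations hold up to factors $H^{o(1)}$.*

Our single-input lower bounds use support functions, a standard tool for invariant sets [12]. For a tube of (1), let $\sigma(\psi)=\max_{z\in\Omega}\operatorname{Re}(ze^{-\mathrm i\psi})$. Let $z_\psi$ be a maximizer and $v_\psi$ its input.

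**Lemma 3.** *Every $S$-tube of (1) with real inputs satisfies, for all $\psi$ and all $h\in S$,*
$$\sigma(\psi+h\theta)-\sigma(\psi)\ge v_\psi\big(\cos(\psi+h\theta)-\cos\psi\big)+h. \tag{2}$$
*In particular,*
$$\sigma(h\theta/2)-\sigma(-h\theta/2)\ge h. \tag{3}$$

The input does not appear in (3). Each admitted interval therefore forces an asymmetry on the tube, whatever the controller does.

All our linear upper bounds for one undamped mode and one input use the same gain. It is positive position feedback, which is known to stabilize oscillators when it is delayed [13].

**Lemma 4.** *Apply $v=\frac12\operatorname{Re}z$ to (1), and let $S\subseteq[1,H]$.*

*(a) There is an $S$-tube of radius $\lesssim H/(\varepsilon\varepsilon_S)^2$, where $\varepsilon_S=\min_{h\in S}|\phi_h|$.*

*(b) If $\sin h\theta\ge2t>0$ for all $h\in S$, then the undisturbed closed-loop maps contract a common Euclidean norm, and there is a centered ellipsoidal $S$-tube of radius $\lesssim H/t^2$.*

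## IV. Growth of the $[1,H]$ Tube

We begin with two inputs, where the radius can be found asymptotically exactly.

**Theorem 1 (Three-Gap Law).** *If $\alpha,\beta\le1/2$, then*
$$\frac{8\pi}{\alpha\beta(\tan\frac\alpha2+\tan\frac\beta2)}-H\le r^{\mathbb C}([1,H])\le r^{\mathbb C}_{\rm lin}([1,H])\le\frac{p/\sin\frac\alpha2+q/\sin\frac\beta2}{\tan\frac\alpha4+\tan\frac\beta4}. \tag{4}$$
*Both radii equal $(16\pi+o(1))G$, and $G/H\to\infty$. Every plant with the eigenvalue $\lambda$ satisfies $R([1,H])\gtrsim G$, for any number of inputs.*

With a single input, linear and nonlinear feedback give different orders.

**Theorem 2 (Single Input).** *Under Assumption 1,*
$$G\log\frac1\delta\lesssim R([1,H])\lesssim\frac H{\varepsilon^2}\log\frac1\varepsilon,\qquad R_{\rm lin}([1,H])\lesssim\frac H{\varepsilon^4}.$$
*If $n=2$, then also $R_{\rm lin}([1,H])\gtrsim\min(p,q)/\delta^4$. Hence, for badly approximable $\theta/\pi$,*
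$$R([1,H])\asymp H^3\log H,\qquad\text{and, if }n=2,\quad R_{\rm lin}([1,H])\asymp H^5 .$$
*For almost every $\theta$, the corresponding orders are $H^{3+o(1)}$ and $H^{5+o(1)}$.*

*Remark 2.* The nonlinear feedback is inexpensive. After the state is scaled by a constant multiple of $\varepsilon^2/H$, it solves the scalar convex problem
$$v=\arg\min_{u\in\mathbb R}\ |z-u|+\frac{\log\cosh u}{\cos(\varepsilon/4)}. \tag{5}$$

Although linear tubes exist for every $H$, quadratic design methods cease to find them.

**Proposition 2.** *Under Assumption 1 with $n=2$, an origin-centered ellipsoidal $[1,H]$-tube exists if and only if $H\theta<\pi$. This is also necessary and sufficient for the existence of a $K$ such that all $A^h+B_hK$, $h\le H$, strictly contract a common Euclidean norm.*

The latter property is the one tested by the LMI of [2, Lemma 6].

## V. Restricting the Schedule

The schedule constraint of [1] excludes only long intervals. We now ask how many intervals must be excluded to recover a tube of order $H$.

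**Theorem 3 (Threshold at One Half).** *Let Assumption 1 hold and fix $f$.*

*(a) If $0<f<1/2$, then $R^f(H)\asymp R^f_{\rm lin}(H)\asymp H$.*

*(b) If $f>1/2$, then $R^f(H)/H\to\infty$.*

*(c) If $1/2<f<1$ and $\theta/\pi$ is badly approximable, then $R^f(H)\asymp R^f_{\rm lin}(H)\asymp H^3$.*

In (a), it suffices to admit the intervals for which $\sin h\theta$ exceeds a small positive constant. The error between transmissions then also has order $H$, by (1). By Lemma 1(a), the lower bounds for arbitrary feedback in Theorems 2 and 3 hold for every single-input plant with the eigenvalue $\lambda$.

*Remark 3.* The cubic growth is not caused by schedules that the token bucket forbids. If $M$ is its base period, every sequence of intervals from $[M,H]$ conforms to it. For fixed $M$, the lower bound in (c) applies to this set. It does not apply to a controller that may rely on one particular scheduler.

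### A. Results for lightly damped oscillators

The effect does not require exactly zero damping.

**Proposition 3.** *Replace $\lambda$ by $(1-\zeta)\lambda$, $0<\zeta<1$, in the canonical oscillator with real input. Up to factors depending only on $\theta$, the infimal radii of arbitrary and of linear $[1,H]$-tubes are*
$$\min\{1/\zeta,\ r^{\mathbb R}([1,H])\}\qquad\text{and}\qquad\min\{1/\zeta,\ r^{\mathbb R}_{\rm lin}([1,H])\}.$$

Zero feedback gives radius $1/\zeta$. For badly approximable $\theta/\pi$, no static linear gain improves on this by more than a constant factor once $H\ge\zeta^{-1/5}$.

## VI. Numerical Example

We evaluate (4) for $\theta=1$.

| $H$ | $p$ | $q$ | $\alpha$ | $\beta$ | $r^{\mathbb C}([1,H])$ |
|---|---|---|---|---|---|
| 43 | 19 | 25 | 0.1504 | 0.1327 | between 8,800 and 8,900 |
| 44 | 44 | 25 | 0.0177 | 0.1327 | between 141,000 and 143,000 |

Admitting one more interval enlarges the optimal tube about sixteenfold. Suppose instead that only the 22 intervals $h\le44$ with $\cos h\le0$ are admitted. Then $v=z/2$ gives $|z^+|\le|z|/\sqrt2+44$, and a disc of radius 151 is a tube. With one input, the lower bounds in the table remain valid, and the LMI of [2] is feasible only for $H\le3$.

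## VII. Summary and Outlook

We have quantified the tradeoff between scheduling freedom and tube size for two classes of plants. For integrators with stable modes, the freedom costs a constant factor. With one undamped mode and one input, any fraction below one half of the intervals can be admitted at a constant factor, and no fraction above one half can.

We have not determined the order at $f=1/2$, the optimal order of linear $[1,H]$-tubes under Assumption 1 for $n>2$, or matching upper bounds for several undamped modes. Recursive feasibility of the MPC scheme with a restricted set of intervals also remains to be analyzed.

## Appendix

### A. Proof of Proposition 1

Split off the stable part, and write each Jordan chain as $x_j^+=x_j+x_{j-1}+b_jv+w_j$ with $x_0=0$. A small constant disturbance $\pm w_1$ in a longest chain moves $x_\nu$ by $\pm\binom H\nu w_1$ in $H$ steps. Hence $R(\{H\})\gtrsim H^\nu$.

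For the upper bound, put $y_j=x_j/T^j$ with $T\ge H$. Then
$$y^+=y+T^{-1}(Jy+\tilde B_Tv+\tilde w),$$
where $J$ is nilpotent, $\tilde w=O(1)$ and $\tilde B_T=\tilde B+O(1/T)$. Here $\tilde B$ retains only the first row of each chain. These rows are independent by stabilizability, so $(J,\tilde B)$ is controllable. Choose $K$ with $J+\tilde BK$ Hurwitz.

With $v=Ky$ and $t=h/T$, the $h$-step map is $I+t(J+\tilde BK)+O(t^2)$, and the accumulated disturbance is $O(t)$. In a Lyapunov norm, therefore, $\|y^+\|\le(1-ct)\|y\|+Ct$ for all $t\le t_0$, with $c,C>0$ and $t_0\in(0,1]$ independent of $T$. Take $T=H/t_0$. Then the ball $\|y\|\le C/c$ is invariant and $v=O(1)$. The stable part stays in a fixed invariant set, so $R_{\rm lin}([1,H])\lesssim H^\nu$. ∎

### B. Proof of Lemma 1

Let $\ell A=\lambda\ell$ with $\ell\ne0$. Since $\lambda$ is not real, $\ell:\mathbb R^n\to\mathbb C$ is onto. Thus $\ell\mathbb W$ lies between two centered discs of radii $c$ and $C$. If $m=1$, multiply $\ell$ by a phase so that $\ell B=b(1-\lambda)$ with $b\ge0$. For every tube $\Omega$ of the plant, $\ell\Omega/c$ is a tube of (1). This proves (a).

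Under Assumption 1, $b>0$, and the state splits into $z=\ell e$ and a stable part. Let $Y$ be the closure of the set that the stable part can reach from $0$ with $|v|\le C\rho/b$ and $w\in\mathbb W$. Its radius is $\lesssim1+\rho\lesssim\rho$. If $\Omega$ is the given tube of (1), then $C\Omega\times Y$ is a tube of the plant. This proves (b). For $n=2$, the map $\ell$ is bijective and $Y$ is absent, which gives (c). ∎

### C. Proof of Lemma 2

(a) The lattice $\{(h,h\theta-2\pi j):h,j\in\mathbb Z\}$ has determinant $2\pi$. By minimality of $\alpha$ and $\beta$, the triangle with vertices $0$, $(p,\alpha)$, $(q,-\beta)$ contains no further lattice point. The last two vertices thus form a basis, and $p\beta+q\alpha=2\pi$. Since $-\beta<\alpha-\beta<\alpha$, minimality also gives $p+q>H$.

Write $(h,\phi_h)=j(p,\alpha)+l(q,-\beta)$, and let $\phi_h>0$. If $l\ge1$, then $j\ge1$ and $h>H$. So for $h\le H$ we have $h\alpha-p\phi_h=2\pi l\le0$. The case $\phi_h<0$ is symmetric.

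(b) For $0\le h\le H$, one of $h+p$, $h-q$, $h+p-q$ lies between $0$ and $H$. These advance the angle by $\alpha$, $\beta$ and $\delta$, respectively.

(c) Suppose $|\phi_h|\ge\kappa h^{-1-\xi}$ for all $h$. Then $\alpha,\beta\ge\varepsilon\gtrsim H^{-1-\xi}$. By symmetry, assume $p>H/2$. Then $\beta\le4\pi/H$, so $q\gtrsim H^{1/(1+\xi)}$, and $\alpha\le2\pi/q$. In the badly approximable case take $\xi=0$. For almost every $\theta$, the Borel–Cantelli lemma permits every $\xi>0$. ∎

### D. Proof of Lemma 3

The point $v_\psi+\lambda^h(z_\psi-v_\psi)+he^{\mathrm i(\psi+h\theta)}$ lies in $\Omega$. Taking its component in the direction $\psi+h\theta$ gives (2). Setting $\psi=-h\theta/2$ gives (3). ∎

### E. Proof of Lemma 4

Write $z=2a+\mathrm ib$, so that $v=a$. Put $s=\sin(\phi_h/2)$, $c=\cos(\phi_h/2)$, $l_1=as+bc$ and $l_2=ac-bs$. Without disturbance, (1) reads
$$a^+=a-sl_1,\qquad b^+=2cl_1-b. \tag{6}$$
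For the norm $V=(2a^2+b^2)^{1/2}$, this gives
$$V^2-(V^+)^2=2s^2l_1^2=2(a^+-a)^2. \tag{7}$$

(a) Consider two successive undisturbed intervals $h_1,h_2\in S$. Put $y_j=z_j-v_j$ and $d_j=v_j-v_{j-1}$. Then $\operatorname{Re}y_j=v_j$ and $y_j=\lambda^{h_j}y_{j-1}-d_j$. Hence the real parts of
$$y_0,\qquad\lambda^{h_1}y_0,\qquad\lambda^{h_1+h_2}y_0$$
lie within $2(|d_1|+|d_2|)$ of $v_0$.

These points form a triangle inscribed in a circle of radius $|y_0|$. Two sides are $\gtrsim\varepsilon_S|y_0|$, and the third is $\gtrsim\varepsilon|y_0|$, where $\varepsilon\le\varepsilon_S$. Each altitude is a product of two sides divided by $2|y_0|$. The width of a triangle in any direction is at least its smallest altitude. Therefore
$$|d_1|+|d_2|\gtrsim\varepsilon\varepsilon_S|y_0|\gtrsim\varepsilon\varepsilon_SV(z_0).$$

By (7), no interval increases $V$, and any two intervals contract it by a factor $1-c_0(\varepsilon\varepsilon_S)^2$ with an absolute $c_0>0$. Each interval adds a disturbance of size at most $H$. Summing the geometric series bounds the reachable set from $0$, whose closure is the required tube.

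(b) Here $t\le sc\le1/2$. Let $P=2a^2+b^2-tab$, which is positive definite uniformly in $t$. By (6),
$$P-P^+=(2s^2-tsc)\,l_1^2+ts^2\,l_1l_2+2tsc\,l_2^2 .$$
Use $t^2\le tsc\le s^2$ and $|ts^2l_1l_2|\le\frac12s^2l_1^2+\frac12t^2l_2^2$. This yields $P-P^+\ge\frac12t^2(a^2+b^2)$. Thus $\sqrt P$ contracts by a factor $1-c_0t^2$, and its ball of radius $CH/t^2$ is a tube for a suitable absolute $C$. ∎

### F. Proof of Theorem 1

Let a tube have radius $\rho\ge H$. Take a point with $|z|=\rho$ and its input $v$, and write $\bar v(z-v)=s+\mathrm it$. Then $4s=|z|^2-|z-2v|^2\le\rho^2$. Squaring the inequality $|v+\lambda^h(z-v)|\le\rho-h$ gives
$$s(1-\cos\phi_h)+t\sin\phi_h\ge h(\rho-H/2).$$
Divide this by $\sin\alpha$ for $h=p$ and by $\sin\beta$ for $h=q$, and add. The terms in $t$ cancel, and Lemma 2(a) gives
$$\frac{\rho^2}4\Big(\tan\frac\alpha2+\tan\frac\beta2\Big)\ge\frac{2\pi}{\alpha\beta}\Big(\rho-\frac H2\Big).$$
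Since $\rho^2/(\rho-H/2)\le\rho+H$, the lower bound in (4) follows.

Now let $\rho$ be the right-hand side of (4). Since $p+q>H$ and $\alpha,\beta\le1/2$, we have $\rho\ge15H$. The feedback $v=(1-\mathrm i\tau)z/2$ multiplies $|z|$ by $|1-F(\phi_h)|$, where
$$F(\phi)=1-\cos(\phi/2)+\tau\sin(\phi/2).$$
By the choice of $\rho$, one value of $\tau$ solves both $F(\alpha)=p/\rho$ and $F(-\beta)=q/\rho$. It satisfies $-\tan\frac\alpha4<\tau<\tan\frac\beta4$, so $|\tau|<0.13$.

The function $F$ is convex for $|\phi|\le\pi/2$ and vanishes at $0$. Hence Lemma 2(a) gives $F(\phi_h)\ge h/\rho$ whenever $|\phi_h|\le\pi/2$. For the other intervals, $F(\phi_h)\ge1-2^{-1/2}-0.13>H/\rho$. Also $F\le1.13$. Thus $|1-F(\phi_h)|\le1-h/\rho$ for all $h\le H$, and the disc of radius $\rho$ is a linear tube.

Finally, $2\pi=p\beta+q\alpha>H\min(\alpha,\beta)$, so $G/H\ge1/(2\pi\delta^2)\to\infty$. Both sides of (4) are therefore $(16\pi+o(1))G$. The last claim follows from Lemma 1(a). ∎

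### G. Proof of Theorem 2

By Lemma 1, it suffices to treat (1) with real inputs. The linear upper bound is Lemma 4(a). The stated orders follow from the general bounds and Lemma 2(c). Three bounds remain.

*1) Preparation for the lower bounds.* Let $\Omega$ be a $[1,H]$-tube of radius $\rho$. Taking $h=1$ in (1) shows that all its inputs satisfy $|v|\lesssim\rho$. Write $z_\psi-v_\psi=de^{\mathrm i\chi}$ with $0\le d\lesssim\rho$. The points $v_\psi+\lambda^hde^{\mathrm i\chi}$, $0\le h\le H$, lie in $\Omega$. By Lemma 2(b), for every $\psi'$,
$$\sigma(\psi')\ge v_\psi\cos\psi'+d\cos(\delta/2),\qquad\text{while}\quad\sigma(\psi)=v_\psi\cos\psi+d\cos(\chi-\psi).$$
Taking $\psi'=\psi$ shows that $d=0$ or that $\chi$ is within $\delta/2$ of $\psi$. Subtracting the two relations, and exchanging $\psi$ and $\psi'$, bounds the variation of $\sigma$. We obtain
$$|\operatorname{Im}z_\psi|\lesssim\rho(|\psi|+\delta),\qquad|\sigma(\psi)-\sigma(\psi')|\lesssim\rho\big(|\cos\psi-\cos\psi'|+\delta^2\big). \tag{8}$$

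*2) Lower bound for arbitrary feedback.* Let $\Phi(x)=\int_0^x\operatorname{artanh}y\,dy$. This function is even and continuous for $|x|\le1$, and $\Phi''(x)=1/(1-x^2)$. Let $\psi$ maximize $\sigma(\psi)-G\Phi(\cos\psi)$ over $0\le\psi\le\pi$.

Suppose that $4\delta\le\psi\le\pi-4\delta$. Between $\psi-\beta$ and $\psi+\alpha$, the sine then lies between $\frac12\sin\psi$ and $\frac32\sin\psi$. Put
$$d_+=\cos\psi-\cos(\psi+\alpha),\qquad d_-=\cos(\psi-\beta)-\cos\psi,$$
which are positive, and define
$$DF=\frac{F(\psi+\alpha)-F(\psi)}{d_+}+\frac{F(\psi-\beta)-F(\psi)}{d_-}.$$
Apply (2) with $h=p$ and $h=q$. The input cancels, and
$$D\sigma\ge\frac p{d_+}+\frac q{d_-}\ge\frac2{3\sin\psi}\cdot\frac{2\pi}{\alpha\beta}=\frac{4\pi}3\,\frac{G\delta}{\sin\psi}.$$
Taylor's theorem gives
$$D(\Phi\circ\cos)\le\frac{d_++d_-}2\cdot\frac4{\sin^2\psi}\le\frac{3\delta}{\sin\psi}.$$
Since $4\pi/3>3$, we get $D(\sigma-G\,\Phi\circ\cos)>0$, which contradicts maximality.

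Hence $\psi$ is within $4\delta$ of $0$ or $\pi$. Compare it with $8\delta$ or $\pi-8\delta$, respectively. Maximality and (8) give
$$G\big(\Phi(\cos4\delta)-\Phi(\cos8\delta)\big)\lesssim\rho\delta^2 .$$
The bracket is at least $(\cos4\delta-\cos8\delta)\log\cot4\delta\gtrsim\delta^2\log(1/\delta)$. Thus $\rho\gtrsim G\log(1/\delta)$.

*3) Lower bound for linear feedback.* Let $v=k_1\operatorname{Re}z+k_2\operatorname{Im}z$. The $h$-step map has determinant $1-k_1(1-\cos\phi_h)-k_2\sin\phi_h$. It maps $\Omega$, which has positive area, into itself. Hence
$$0\le k_1(1-\cos\phi_h)+k_2\sin\phi_h\le2 .$$
The cases $h=p,q$ give $-k_1\tan\frac\alpha2\le k_2\le k_1\tan\frac\beta2$, so $k_1\ge0$ and $|k_2|\le k_1\delta$. The case $h=1$ then gives $k_1\lesssim1$.

For $-\beta\le\psi\le\alpha$, (8) yields $\operatorname{Im}z_\psi=O(\rho\delta)$ and
$$\operatorname{Re}z_\psi\cos\psi+\operatorname{Im}z_\psi\sin\psi=\sigma(\psi)=\sigma(0)+O(\rho\delta^2).$$
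Therefore $v_\psi=v_*+O(\rho\delta^2)$, where $v_*=k_1\sigma(0)$.

Let $\psi$ maximize $\sigma(\psi)-v_*\cos\psi$ on this range. One of the angles $\psi+\alpha$, $\psi-\beta$, call it $\psi'$, lies in the range too. By maximality and (2),
$$0\ge(v_\psi-v_*)(\cos\psi'-\cos\psi)+\min(p,q).$$
The product is $O(\rho\delta^4)$, so $\rho\gtrsim\min(p,q)/\delta^4$.

*4) Upper bound for nonlinear feedback.* Put $\eta=\varepsilon/4$, $\Psi(u)=\log\cosh u/\cos\eta$ and $E(z,u)=|z-u|+\Psi(u)$. Let $V(z)=\min_uE(z,u)$. The minimizer is the feedback (5), and it satisfies $|\Psi'(v)|\le1$. Hence
$$|v|\le U:=\log\cot(\eta/2),\qquad|z|-U\le V(z)\le|z| .$$

Let $z_j,v_j$ be the states and inputs at transmissions, and $h_j$ the intervals. Suppose for now that the disturbance accumulated in each interval is at most $\omega\le\varepsilon/8$. Rotation about $v_{j-1}$ preserves $E(\cdot,v_{j-1})$, so
$$V(z_j)\le V(z_{j-1})+\omega-\Delta_j,\qquad\Delta_j:=E(z_j,v_{j-1})-V(z_j)\ge0. \tag{9}$$

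Suppose $V>U+2$ at three successive states, labeled $z_0,z_1,z_2$. Their distance from every possible input then exceeds $2$. With arguments in $(-\pi,\pi]$, define
$$\chi_j=\arg(z_j-v_j),\qquad\chi_j'=\arg(z_j-v_{j-1}),\qquad\gamma_j=\arccos\tanh v_j .$$
Stationarity gives $\cos\chi_j=\Psi'(v_j)$, that is, $\cos\gamma_j=\cos\eta\cos\chi_j$. This number lies between $\cos(|\chi_j|+\eta)$ and $\cos(|\chi_j|-\eta)$, so
$$\big|\gamma_j-|\chi_j|\big|\le\eta. \tag{10}$$

Projecting $z_j-v_j=(z_j-v_{j-1})+(v_{j-1}-v_j)$ onto the direction $\chi_j$ gives, for $j=1,2$,
$$\Delta_j=|z_j-v_{j-1}|\big(1-\cos(\chi_j'-\chi_j)\big)+\big[\Psi(v_{j-1})-\Psi(v_j)-\Psi'(v_j)(v_{j-1}-v_j)\big].$$
The square bracket equals $1/\cos\eta$ times the relative entropy of the distribution $(\cos^2\frac{\gamma_j}2,\sin^2\frac{\gamma_j}2)$ with respect to the one with index $j-1$. Relative entropy dominates the squared Hellinger distance $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$, which here equals $2-2\cos\frac{\gamma_j-\gamma_{j-1}}2$.

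Moreover, the disturbance changes the argument by at most $\arcsin(\omega/2)\le\omega$. With an absolute constant $C$, we conclude that
$$|\gamma_j-\gamma_{j-1}|\le C\sqrt{\Delta_j},\qquad\operatorname{dist}(\chi_j-\chi_{j-1}-h_j\theta,\,2\pi\mathbb Z)\le\omega+C\sqrt{\Delta_j}. \tag{11}$$

Two of the angles $\chi_0,\chi_1,\chi_2$ are both nonnegative or both nonpositive. Put $\Sigma=\sqrt{\Delta_1}+\sqrt{\Delta_2}$. By (10) and (11), these two angles differ by at most $2\eta+C\Sigma$. The time between them is between $1$ and $2H$, so by (11) they differ by at least $\varepsilon-2\omega-C\Sigma$. Hence $2C\Sigma\ge\varepsilon/4$, and
$$\Delta_1+\Delta_2\ge c_0\varepsilon^2$$
for an absolute constant $c_0\in(0,1/16]$.

Choose $\omega=c_0\varepsilon^2/2$, which is at most $\varepsilon/8$. By (9), $V$ grows by at most $\omega$ per interval, and it does not grow over two intervals while it stays above $U+2$. Starting from $0$, we therefore always have $V\le U+2+2\omega$, and so $|z|\le2U+3$.

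Scale the closure of the reachable set and its inputs by $H/\omega$. The result tolerates a disturbance of size $H$ in every interval. It is thus a $[1,H]$-tube with $|z|,|v|\lesssim H\varepsilon^{-2}\log(1/\varepsilon)$. ∎

### H. Proof of Proposition 2

By Lemma 1(c), we may consider (1). A centered ellipse has $\sigma(\psi)^2=c_0+c_1\cos2\psi+c_2\sin2\psi$. By (3), $c_2\sin h\theta>0$ for all $h\le H$. Since $0<\theta<\pi$, this forces $H\theta<\pi$. A common contracted norm yields an ellipsoidal tube, so it forces the same condition. Conversely, if $H\theta<\pi$, then Lemma 4(b) applies. ∎

### I. Proof of Theorem 3

By Lemma 1, we again consider (1) with real inputs.

*Upper bounds.* By equidistribution, $\{h:\sin h\theta\ge2t\}$ has density $\arccos(2t)/\pi$. For $f<1/2$, this exceeds $f$ if $t$ is small, and Lemma 4(b) gives radius $\lesssim H$. For $f<1$, the set $\{h:|\phi_h|\ge(1-f)\pi/2\}$ has density greater than $f$. Lemmas 4(a) and 2(c) then give radius $\lesssim H^3$ in case (c).

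*Lower bounds.* In (a), the radius is at least $\max S\ge fH$.

Now let $f=\frac12+\xi$ with $\xi>0$, let $|S|\ge fH$, and let $\Omega$ be an $S$-tube of radius $\rho$. Replacing $\Omega$ by $\Omega\cup(-\Omega)$, we may assume that $\sigma$ is $\pi$-periodic. Then
$$g(x)=\sigma(x/2)-\sigma(-x/2)$$
is odd, $2\pi$-periodic and $\rho$-Lipschitz.

Let $L=\lfloor\xi H\rfloor$, and let $\delta_L$ be the value of $\delta$ with $L$ in place of $H$. By Lemma 2(b), some integer $N$ with $H\le N\le H+L$ satisfies $0<\phi_N\le\delta_L$. Both $S$ and $N-S$ lie in $\{0,\dots,N\}$. Hence $T=S\cap(N-S)$ has at least $2fH-N-1\ge\xi H-1$ elements.

For $h\in T$, apply (3) to $h$ and to $N-h$:
$$g(h\theta)\ge h>0,\qquad g(h\theta-\phi_N)\le-(N-h)<0. \tag{12}$$
Thus $\rho\ge N/\phi_N\ge H/\delta_L$. Since $\delta_L\to0$, this proves (b).

In case (c), $\phi_N\lesssim1/H$, and the angles $h\theta$, $h\in T$, are at least $\varepsilon\gtrsim1/H$ apart. We can therefore select $\gtrsim H$ pairwise disjoint arcs from $h\theta-\phi_N$ to $h\theta$. By (12), the mean slope of $g$ is $\gtrsim H^2$ on each of them and negative between consecutive ones. The total variation of $g'$ over one period is thus $\gtrsim H^3$.

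On the other hand, $\sigma(\psi)+\rho\psi^2/2$ is a maximum of convex functions, hence convex, and $|\sigma'|\le\rho$. So the total variation of $g'$ over one period is $\lesssim\rho$. Hence $\rho\gtrsim H^3$. ∎

### J. Proof of Proposition 3

Let $\lambda_\zeta=(1-\zeta)\lambda$. The damped system obeys (1) with $\lambda_\zeta$ in place of $\lambda$ and with disturbance radius $h_\zeta=\sum_{j=0}^{h-1}(1-\zeta)^j\le h$. Note that $|\lambda^h-\lambda_\zeta^h|=\zeta h_\zeta$. In either system, taking $h=1$ shows that a tube of radius $\rho$ has $|z-v|\le C_0\rho$, where $C_0=2/\sin\theta$.

For the upper bounds, the disc of radius $1/\zeta$ with $v=0$ is a linear tube of the damped system. Next, let $\Omega$ be an undamped tube with $2C_0\rho\zeta\le1$. Then $2\Omega$ tolerates disturbances of size $2h$, and on it the two dynamics differ by at most $h$. So $2\Omega$ is a damped tube.

For the lower bounds, let $\Omega$ be a damped tube. Either $\rho>1/(2C_0\zeta)$, or $2C_0\rho\zeta\le1$. In the second case, $H_\zeta\le\rho$ gives $(1-\zeta)^H=1-\zeta H_\zeta\ge1/2$, so $h_\zeta\ge h/2$ for all $h\le H$. The two dynamics differ on $\Omega$ by at most $h_\zeta/2$, which leaves a margin of $h/4$. Hence $4\Omega$ is an undamped tube.

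Both transfers preserve linearity, which proves the claim. ∎
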